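# A SIMPLE PROOF OF THE ERROR ESTIMATE FOR DIRICHLET CONTROL PROBLEMS ON CURVED DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear elliptic Dirichlet control problem, with pointwise control bounds and a positive quadratic control cost, is posed in a bounded convex plane domain of class $C^2$ and in inscribed polygons with sides of length at most $h$. Suppose that local solutions of the polygonal problems, carried to the curved boundary, converge weakly in $H^{1/2}$ to a local solution satisfying the second order sufficient condition. Casas and Sokolowski proved that the errors in the control, the state and the adjoint state are then of order $h$ in $L^2$, $H^{1/2}$ and $H^{3/2}$, respectively. We give a simpler proof of this theorem. The elliptic estimates are obtained, uniformly in $h$, from two integrations by parts. The second order condition is used in a single compactness argument on the fixed domain.

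**Key words.** Dirichlet control, curved domains, error estimates, projection formula, Rellich identity

**AMS subject classifications.** 49J20, 49K40, 35J65

## 1. Introduction

This paper deals with a Dirichlet control problem (P) in a convex domain $\Omega\subset\mathbb R^2$ of class $C^2$, and with the problem (P$_h$) obtained when $\Omega$ is replaced by an inscribed polygon $\Omega_h$. Casas and Sokolowski [5, Theorem 5.1] showed that local solutions of (P$_h$) which converge, weakly in $H^{1/2}$, to a local solution of (P) satisfying the second order sufficient condition do so at the rate $h$. Our purpose is to prove their theorem, with all three of its estimates, in a simpler way.

The only earlier proof known to us is that of [5]. It uses one compactness argument to obtain coercivity of the second derivative of the cost on an enlarged critical cone. A second compactness argument, involving the varying boundaries, gives coercivity along the error, and the two variational inequalities are then compared term by term. The estimates in $H^{1/2}(\Omega_h)$ and $H^{3/2}(\Omega_h)$ are quoted, the latter from the harmonic analysis of Lipschitz domains. Their constants must stay bounded as the number of sides grows; see [12] for the care that this kind of uniformity requires. For finite element discretizations, which are not considered here, see [3, 4, 8].

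We change both halves of this argument. First, the optimality condition is treated as a fixed point equation $u=\Phi(u)$, and the error is bounded by the residual $u-\Phi(u)$. In the proof of this bound the normalized errors converge *strongly* to a critical direction on which the second derivative vanishes. No coercivity constant or enlarged cone is needed, and the polygons do not enter the limit. Second, convexity lets us prove the fractional estimates directly, so the harmonic analysis is not needed either. Apart from basic facts on Sobolev spaces, we quote only the well-posedness of the state equation and the $H^2$ regularity in convex domains.

Several ideas come from earlier work. The boundary map $g_h$, the comparison stated in Theorem 4.2 and its application to the transported control are from [5]. Inequality (3.3) is a case of [2, Lemma 1]. Estimates like those of Lemma 4.1 are known in Lipschitz domains [11]. Our proof of them combines the Rellich identity [15] with the classical device of testing with a weight comparable to the distance to the boundary [6, 12]. A bound of the error by a residual is a form of strong metric subregularity, whose use for error estimates is described in [7, 13]. The projection formula plays a related role in the a posteriori analysis of [1]. The proof of Lemma 5.2 follows the pattern of Rockafellar's graphical derivative criterion (see [7]) and uses the directional derivative of a projection, as in [10, 14].

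The plan is as follows. Problems (P) and (P$_h$) are formulated in §2 and §3. Their states and adjoint states are compared in §4, and the error estimates are proved in §5.

## 2. Control Problem (P)

The problem is

$$
\text{(P)}\qquad \min\ J(u)=\int_\Omega L(x,y_u)\,dx+\frac N2\int_\Gamma u^2\,d\sigma,\qquad u\in L^\infty(\Gamma),\quad \alpha\le u\le\beta\ \text{ a.e.},
$$

where $y_u$ solves

$$
-\Delta y+a(x,y)=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma. \tag{2.1}
$$

Derivatives with respect to $y$ are written as subscripts. We work under two assumptions, both implied by those of [5].

**(A1)** $\Omega\subset\mathbb R^2$ is open, bounded and convex, its boundary $\Gamma$ is of class $C^2$, $N>0$, and $\alpha<\beta$ are real numbers.

**(A2)** The functions $L,a:\Omega\times\mathbb R\to\mathbb R$ are measurable in $x$ and of class $C^2$ in $y$, with $L(\cdot,0)\in L^1(\Omega)$, $a(\cdot,0)\in L^2(\Omega)$ and $a_y\ge0$. For each $M>0$ there are $C_M>0$ and $\psi_M\in L^2(\Omega)$ such that

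$$
|L_y|\le\psi_M(x),\qquad |L_{yy}|+|a_y|+|a_{yy}|\le C_M\qquad\text{for a.e. }x\text{ and all }|y|\le M.
$$

We quote two results, valid in every bounded convex plane domain. The first follows from [9, Theorem 3.2.1.2] and the energy estimate. If $c$ is measurable and $0\le c\le K$, then $-\Delta+c$ maps $V=H^2(\Omega)\cap H^1_0(\Omega)$ onto $L^2(\Omega)$, and

$$
\|p\|_{H^2(\Omega)}\le C(\Omega,K)\,\|-\Delta p+cp\|_{L^2(\Omega)}\qquad\forall p\in V. \tag{2.2}
$$

The second is the well-posedness of (2.1); see [4]. For $u\in L^\infty(\Gamma)$ there is exactly one $y_u\in L^\infty(\Omega)$ with

$$
\int_\Omega\big(-y_u\Delta p+a(x,y_u)p\big)\,dx=-\int_\Gamma u\,\partial_\nu p\,d\sigma\qquad\forall p\in V, \tag{2.3}
$$

and the maximum principle holds in the form

$$
\|y_u-y_v\|_{L^\infty(\Omega)}\le\|u-v\|_{L^\infty(\Gamma)}. \tag{2.4}
$$

If also $u\in H^{1/2}(\Gamma)$, then $y_u$ is an ordinary $H^1$ solution. Indeed, by Green's formula, its difference from the $H^1$ solution of $\Delta y=a(x,y_u)$, $y|_\Gamma=u$, is orthogonal to $\Delta V=L^2(\Omega)$.

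The adjoint state $\varphi_u\in V$ is defined by

$$
-\Delta\varphi+a_y(x,y_u)\varphi=L_y(x,y_u). \tag{2.5}
$$

Let $\mathcal U=\{u\in H^{1/2}(\Gamma):\alpha\le u\le\beta\}$. The facts above give

$$
\|y_u\|_{L^\infty(\Omega)}+\|\varphi_u\|_{H^2(\Omega)}\le C,\qquad \|y_u\|_{H^1(\Omega)}\le C\big(1+\|u\|_{H^{1/2}(\Gamma)}\big)\qquad\forall u\in\mathcal U. \tag{2.6}
$$

We recall the first order condition [4] together with its standard proof. Put

$$
\Pi(s)=\max\{\alpha,\min\{s,\beta\}\},\qquad \Phi(u)=\Pi\big(N^{-1}\partial_\nu\varphi_u\big).
$$

**Theorem 2.1.** *Every local minimum $\bar u$ of* (P) *satisfies $\bar u=\Phi(\bar u)$.*

*Proof.* Write $\bar y=y_{\bar u}$ and $\bar\varphi=\varphi_{\bar u}$. Let $u$ be feasible and $u_t=\bar u+t(u-\bar u)$, with $t>0$ small. By (2.4), $y_{u_t}-\bar y=O(t)$ uniformly. Subtracting the identities (2.3) with $p=\bar\varphi$ and using Taylor's formula, we get

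$$
\int_\Omega L_y(x,\bar y)(y_{u_t}-\bar y)\,dx=-t\int_\Gamma(u-\bar u)\partial_\nu\bar\varphi\,d\sigma+O(t^2).
$$

Hence $0\le J(u_t)-J(\bar u)=t\int_\Gamma(N\bar u-\partial_\nu\bar\varphi)(u-\bar u)\,d\sigma+O(t^2)$. Thus $\bar u$ is the $L^2(\Gamma)$ projection of $N^{-1}\partial_\nu\bar\varphi$ onto the feasible set. □

The critical cone $C_{\bar u}$ consists of those $v\in L^2(\Gamma)$ for which, almost everywhere,

$$
v\ge0\ \text{ where }\bar u=\alpha,\qquad v\le0\ \text{ where }\bar u=\beta,\qquad v=0\ \text{ where }N\bar u\ne\partial_\nu\bar\varphi .
$$

For $v\in L^2(\Gamma)$, the linearized state is the unique $z_v\in L^2(\Omega)$ such that

$$
\int_\Omega z_v\big(-\Delta p+a_y(x,\bar y)p\big)\,dx=-\int_\Gamma v\,\partial_\nu p\,d\sigma\qquad\forall p\in V. \tag{2.7}
$$

The second derivative of the cost is the quadratic form

$$
J''(\bar u)v^2=\int_\Omega\bar b\,z_v^2\,dx+N\int_\Gamma v^2\,d\sigma,\qquad \bar b=L_{yy}(x,\bar y)-\bar\varphi\,a_{yy}(x,\bar y). \tag{2.8}
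$$

Only this expression will be used, so it may be taken as a definition. The second order sufficient condition reads

$$
J''(\bar u)v^2>0\qquad\forall v\in C_{\bar u}\setminus\{0\}. \tag{2.9}
$$

## 3. Control Problem (P$_h$)

The polygons are those of [5]. Points $x_1,\dots,x_n,x_{n+1}=x_1$ divide $\Gamma$ into short consecutive arcs. They are the vertices of a convex polygon $\Omega_h\subset\Omega$ with boundary $\Gamma_h$. The side $[x_j,x_{j+1}]$ has length $h_j$, unit tangent $\tau_j$ and outer unit normal $\nu_j$. These vectors define fields $\tau_h$ and $\nu_h$ on $\Gamma_h$. Throughout, $h=\max_jh_j$ is small and $C$ denotes constants independent of $h$.

Each arc is the graph of a function $\phi_j$ over its chord. This defines the bi-Lipschitz map

$$
g_h:\Gamma_h\to\Gamma,\qquad g_h(x_j+t\tau_j)=x_j+t\tau_j+\phi_j(t)\nu_j,\qquad 0\le t\le h_j .
$$

The arc has length $O(h)$, bounded curvature, and a tangent parallel to its chord. Hence

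$$
|\phi_j'|\le Ch,\qquad 0\le\phi_j\le Ch^2. \tag{3.1}
$$

On the arc, $\nu$ is the normalization of $\nu_j-\phi_j'\tau_j$, and $d\sigma=(1+\phi_j'^2)^{1/2}dt$. Therefore

$$
|\nu\circ g_h-\nu_h|\le Ch,\qquad \|v\circ g_h\|_{L^2(\Gamma_h)}\le\|v\|_{L^2(\Gamma)}\le C\|v\circ g_h\|_{L^2(\Gamma_h)}. \tag{3.2}
$$

For $w\in C^1(\bar\Omega)$ and $x=x_j+t\tau_j$, the Cauchy–Schwarz inequality gives

$$
|w(g_h(x))-w(x)|^2\le\phi_j(t)\int_0^{\phi_j(t)}|\nabla w(x+s\nu_j)|^2\,ds .
$$

The regions between the chords and their arcs are disjoint. Integrating in $t$, summing over $j$ and using density, we obtain

$$
\|w\circ g_h-w\|_{L^2(\Gamma_h)}\le Ch\|\nabla w\|_{L^2(\Omega)}\qquad\forall w\in H^1(\Omega). \tag{3.3}
$$

We place the origin in $\Omega$. By (3.1) there are discs centered at the origin, independent of $h$, with

$$
B_r\subset\Omega_h\subset\Omega\subset B_R. \tag{3.4}
$$

Problem (P$_h$), its states and its adjoint states are defined as in §2, with $(\Omega_h,\Gamma_h)$ in place of $(\Omega,\Gamma)$. The adjoint states lie in $H^2(\Omega_h)\cap H_0^1(\Omega_h)$. If $u\in\mathcal U$, then $u\circ g_h\in H^{1/2}(\Gamma_h)$, so its state lies in $H^1(\Omega_h)$. We need no uniform bounds in these spaces.

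Let $y_0$ be the solution of (2.1) for $u=0$. Its restriction solves the state equation in $\Omega_h$, with its own trace as datum. By (2.4) in $\Omega_h$, the state $y_h$ of any feasible control of (P$_h$) therefore satisfies

$$
\|y_h\|_{L^\infty(\Omega_h)}\le 2\|y_0\|_{L^\infty(\Omega)}+\max\{|\alpha|,|\beta|\}. \tag{3.5}
$$

The proof of Theorem 2.1 applies unchanged in $\Omega_h$. Thus a local minimum $\bar u_h$ of (P$_h$), with adjoint state $\bar\varphi_h$, satisfies

$$
\bar u_h=\Pi\big(N^{-1}\partial_{\nu_h}\bar\varphi_h\big). \tag{3.6}
$$

## 4. Approximation of States and Adjoint States

We begin with two linear estimates. In a plane domain $D$ we use the usual norms

$$
\|w\|_{H^{1/2}(D)}^2=\|w\|_{L^2(D)}^2+\int_D\!\int_D\frac{|w(x)-w(x')|^2}{|x-x'|^3}\,dx\,dx',\qquad \|w\|_{H^{3/2}(D)}^2=\|w\|_{L^2(D)}^2+\|\nabla w\|_{H^{1/2}(D)}^2 .
$$

The norm of $H^{-1}(D)$ is dual to the norm $\|\nabla\cdot\|_{L^2(D)}$ of $H^1_0(D)$. Thus $\|\partial_if\|_{H^{-1}(D)}\le\|f\|_{L^2(D)}$. If $D\subset B_R$, Poincaré's inequality also gives $\|f\|_{H^{-1}(D)}\le2R\|f\|_{L^2(D)}$.

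**Lemma 4.1.** *Let $D\subset\mathbb R^2$ be open and convex, with $B_r\subset D\subset B_R$. There is a constant $C$, depending only on $r$ and $R$, such that for $w\in H^1(D)$ and $0\le c\in L^\infty(D)$*

$$
\|w\|_{H^{1/2}(D)}\le C\big(\|w\|_{L^2(\partial D)}+\|-\Delta w+cw\|_{H^{-1}(D)}\big), \tag{4.1}
$$

*and for $w\in H^2(D)$*

$$
\|\nabla w\|_{H^{1/2}(D)}+\|\nabla w\|_{L^2(\partial D)}\le C\big(\|\partial_\tau w\|_{L^2(\partial D)}+\|\Delta w\|_{L^2(D)}\big). \tag{4.2}
$$

*Proof. Step 1. Proof of* (4.1). Let $m(x)=\inf\{t>0:x\in tD\}$ be the gauge of $D$. It is convex and $1/r$-Lipschitz on $\mathbb R^2$, with $m<1$ in $D$ and $m=1$ on $\partial D$. By homogeneity $x\cdot\nabla m=m\ge|x|/R$, so $|\nabla m|\ge1/R$ almost everywhere. Moreover,

$$
\int_D\nabla\psi\cdot\nabla m\,dx\le\frac1r\int_{\partial D}\psi\,d\sigma\qquad\text{for }0\le\psi\in W^{1,1}(D). \tag{4.3}
$$

Indeed, the mollifications $m_\epsilon$ satisfy $\Delta m_\epsilon\ge0$ and $|\nabla m_\epsilon|\le1/r$. Green's formula gives (4.3) for them, and dominated convergence gives it for $m$.

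Put $f=-\Delta w+cw$ and $\zeta=(1-m^2)w\in H^1_0(D)$. By the product rule,

$$
|\nabla m|^2w^2+(1-m^2)|\nabla w|^2=\nabla(mw^2)\cdot\nabla m+\nabla w\cdot\nabla\zeta .
$$

Let $E^2$ be the integral over $D$ of the left-hand side. Then $\|\nabla\zeta\|_{L^2(D)}\le3E$. Since $cw\zeta\ge0$, inequality (4.3) yields

$$
E^2\le\frac1r\|w\|_{L^2(\partial D)}^2+\langle f,\zeta\rangle\le\frac1r\|w\|_{L^2(\partial D)}^2+3E\|f\|_{H^{-1}(D)} .
$$

So $E$ is bounded by the right-hand side of (4.1).

Now $w$ is the trace at $t=1$ of the function $W(x,t)=w(tx)$ on the cylinder $Q=D\times(\frac12,1)$. Since $tD=\{m<t\}$, the trace theorem and Fubini's theorem give

$$
\|w\|_{H^{1/2}(D)}^2\le C\|W\|_{H^1(Q)}^2\le C\int_{1/2}^1\int_{\{m<t\}}(w^2+|\nabla w|^2)\,dx\,dt\le C\int_D(1-m)(w^2+|\nabla w|^2)\,dx\le CE^2 .
$$

The trace constant depends only on $r$ and $R$. Indeed, $x\mapsto m(x)x/|x|$ maps $D$ onto the unit disc, and both this map and its inverse $x\mapsto|x|x/m(x)$ have Lipschitz constants bounded in terms of $r$ and $R$.

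*Step 2. Proof of* (4.2). Put $G=\|\nabla w\|_{L^2(\partial D)}$ and $S=\|\partial_\tau w\|_{L^2(\partial D)}+\|\Delta w\|_{L^2(D)}$. Applying (4.1) with $c=0$ to $\partial_1w$ and $\partial_2w$, we get

$$
\|\nabla w\|_{H^{1/2}(D)}\le C(G+S). \tag{4.4}
$$

The Rellich field $X=2(x\cdot\nabla w)\nabla w-|\nabla w|^2x$ has components in $W^{1,1}(D)$. In two dimensions, $\operatorname{div}X=2(x\cdot\nabla w)\Delta w$. On $\partial D$ we have $x\cdot\nu\ge r$ by convexity, and hence

$$
X\cdot\nu=(x\cdot\nu)|\nabla w|^2+2\partial_\tau w\,\big[(x\cdot\tau)\partial_\nu w-(x\cdot\nu)\partial_\tau w\big]\ge r|\nabla w|^2-2R|\partial_\tau w||\nabla w| .
$$

The divergence theorem and (4.4) give

$$
rG^2\le2RS\big(G+\|\nabla w\|_{L^2(D)}\big)\le CS(G+S).
$$

Thus $G\le CS$, and (4.2) follows from (4.4). □

By (3.4), the lemma holds in $\Omega$ and in all the $\Omega_h$ with one constant. We shall apply it to differences. Let $(y,\varphi)=(y_u,\varphi_u)$ with $u\in\mathcal U$, and let $(\tilde y,\tilde\varphi)$ be the state and adjoint state of a feasible control in $D=\Omega$ or $D=\Omega_h$. Then $z=\tilde y-y$ and $\eta=\tilde\varphi-\varphi$ satisfy

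$$
-\Delta z+cz=0,\qquad-\Delta\eta+a_y(x,\tilde y)\eta=bz\qquad\text{in }D, \tag{4.5}
$$

where

$$
c=\int_0^1a_y(x,y+sz)\,ds\ge0,\qquad b=\int_0^1\big[L_{yy}(x,y+sz)-\varphi\,a_{yy}(x,y+sz)\big]\,ds .
$$

By (A2), (2.6), (3.5) and the embedding $H^2(\Omega)\subset L^\infty(\Omega)$, all coefficients in (4.5) are bounded independently of $h$ and of the controls.

**Theorem 4.2.** *Let $u,\tilde u\in\mathcal U$. Let $y,\varphi$ be the state and adjoint state of $u$ in $\Omega$, and let $y_h,\varphi_h$ be those of $\tilde u\circ g_h$ in $\Omega_h$. Then, with $C$ independent of $h$, $u$ and $\tilde u$,*

$$
\begin{aligned}
&\|y_h-y\|_{H^{1/2}(\Omega_h)}+\|\varphi_h-\varphi\|_{H^{3/2}(\Omega_h)}+\|\partial_{\nu_h}\varphi_h-(\partial_\nu\varphi)\circ g_h\|_{L^2(\Gamma_h)}\\
&\qquad\le C\Big(\|\tilde u-u\|_{L^2(\Gamma)}+h\big[1+\|u\|_{H^{1/2}(\Gamma)}\big]\Big).
\end{aligned} \tag{4.6}
$$

*Proof.* Let $\delta$ be the quantity in large parentheses, and put $z=y_h-y$ and $\eta=\varphi_h-\varphi$. On $\Gamma_h$,

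$$
z=(\tilde u-u)\circ g_h+(y\circ g_h-y),\qquad\eta=\varphi\circ g_h-\varphi .
$$

By (3.2), (3.3) and (2.6), both traces have $L^2(\Gamma_h)$ norm at most $C\delta$. Applying (4.1) to the two equations (4.5) in turn, we obtain

$$
\|z\|_{H^{1/2}(\Omega_h)}\le C\delta,\qquad\|\eta\|_{L^2(\Omega_h)}\le C\delta .
$$

The second equation then gives $\|\Delta\eta\|_{L^2(\Omega_h)}\le C\delta$.

Since $\varphi$ vanishes on $\Gamma$, we have $\nabla\varphi=(\partial_\nu\varphi)\nu$ there. Hence (3.3), applied to $\nabla\varphi$, and (3.2) give

$$
\big\|\nabla\varphi-[(\partial_\nu\varphi)\circ g_h]\,\nu_h\big\|_{L^2(\Gamma_h)}\le\|\nabla\varphi-(\nabla\varphi)\circ g_h\|_{L^2(\Gamma_h)}+Ch\|\partial_\nu\varphi\|_{L^2(\Gamma)}\le Ch. \tag{4.7}
$$

The tangential component of (4.7) shows that $\partial_{\tau_h}\eta=-\partial_{\tau_h}\varphi$ has $L^2(\Gamma_h)$ norm at most $Ch$. So (4.2) yields

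$$
\|\nabla\eta\|_{H^{1/2}(\Omega_h)}+\|\partial_{\nu_h}\eta\|_{L^2(\Gamma_h)}\le C\delta .
$$

This bounds the second term of (4.6). Together with the normal component of (4.7), it also bounds the third. □

## 5. Error Estimates

We can now prove [5, Theorem 5.1]. As in that statement, the convergence of the local minima is a hypothesis.

**Theorem 5.1.** *Assume* (A1) *and* (A2), *and let $\Omega_h$ be as in* §3. *Let $\bar u$ be a local minimum of* (P) *satisfying* (2.9). *Let $\bar u_h$ be local minima of* (P$_h$) *such that $\bar u_h\circ g_h^{-1}\rightharpoonup\bar u$ in $H^{1/2}(\Gamma)$ as $h\to0$. Denote the corresponding states by $\bar y,\bar y_h$ and the adjoint states by $\bar\varphi,\bar\varphi_h$. Then, with $C$ independent of $h$,*

$$
\|\bar u-\bar u_h\circ g_h^{-1}\|_{L^2(\Gamma)}+\|\bar y-\bar y_h\|_{H^{1/2}(\Omega_h)}+\|\bar\varphi-\bar\varphi_h\|_{H^{3/2}(\Omega_h)}\le Ch. \tag{5.1}
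$$

The second order condition enters only through the following lemma, which concerns (P) alone.

**Lemma 5.2.** *Let $\bar u\in\mathcal U$ satisfy $\bar u=\Phi(\bar u)$ and* (2.9). *Then there are $\rho,\kappa>0$ such that*

$$
\|u-\bar u\|_{L^2(\Gamma)}\le\kappa\,\|u-\Phi(u)\|_{L^2(\Gamma)}\qquad\text{for all }u\in\mathcal U\text{ with }\|u-\bar u\|_{L^2(\Gamma)}\le\rho. \tag{5.2}
$$

*Proof.* If not, there are $u_k\in\mathcal U$ with

$$
0<\lambda_k:=\|u_k-\bar u\|_{L^2(\Gamma)}\to0,\qquad\|u_k-\Phi(u_k)\|_{L^2(\Gamma)}=o(\lambda_k). \tag{5.3}
$$

Set $v_k=(u_k-\bar u)/\lambda_k$, $z_k=(y_{u_k}-\bar y)/\lambda_k$ and $\eta_k=(\varphi_{u_k}-\bar\varphi)/\lambda_k$.

*Step 1. Linearization.* The pair $(z_k,\eta_k)$ solves (4.5) in $\Omega$, with $\tilde y=y_{u_k}$ and uniformly bounded coefficients $c_k,b_k$. Moreover $z_k=v_k$ and $\eta_k=0$ on $\Gamma$. By (4.1), $z_k$ is bounded in $H^{1/2}(\Omega)$, and then by (2.2), $\eta_k$ is bounded in $V$. Along a subsequence,

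$$
v_k\rightharpoonup v\ \text{ in }L^2(\Gamma),\qquad z_k\to z\ \text{ in }L^2(\Omega),\qquad\eta_k\rightharpoonup\eta\ \text{ in }V,\qquad y_{u_k}\to\bar y\ \text{ a.e.}
$$

In particular, $c_k$ and $a_y(x,y_{u_k})$ tend to $a_y(x,\bar y)$, and $b_k$ tends to $\bar b$, boundedly and almost everywhere. Passing to the limit in Green's formula

$$
\int_\Omega z_k(-\Delta p+c_kp)\,dx=-\int_\Gamma v_k\,\partial_\nu p\,d\sigma,\qquad p\in V,
$$

we find $z=z_v$. The second equation of (4.5) becomes $-\Delta\eta+a_y(x,\bar y)\eta=\bar bz_v$. Taking $p=\eta$ in (2.7) and using (2.8), we get

$$
J''(\bar u)v^2=N\int_\Gamma v\,(v-\xi)\,d\sigma,\qquad\text{where }\xi=N^{-1}\partial_\nu\eta. \tag{5.4}
$$

*Step 2. Identification of $v$.* Put $q=N^{-1}\partial_\nu\bar\varphi$, so that $\bar u=\Pi(q)$ and $\Phi(u_k)=\Pi(q+\lambda_kN^{-1}\partial_\nu\eta_k)$. The trace operator from $H^1(\Omega)$ to $L^2(\Gamma)$ is compact, so $N^{-1}\partial_\nu\eta_k\to\xi$ strongly in $L^2(\Gamma)$. Since $\Pi$ is $1$-Lipschitz, (5.3) gives

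$$
v_k=\frac{\Pi(q+\lambda_k\xi)-\Pi(q)}{\lambda_k}+o(1)\qquad\text{in }L^2(\Gamma).
$$

The quotient is dominated by $|\xi|$ and converges pointwise. Hence $v_k\to v$ strongly, $\|v\|_{L^2(\Gamma)}=1$, and

$$
v=\begin{cases}\xi&\text{where }\alpha<q<\beta,\\ \max\{\xi,0\}&\text{where }q=\alpha,\\ \min\{\xi,0\}&\text{where }q=\beta,\\ 0&\text{where }q\notin[\alpha,\beta].\end{cases}
$$

The last case occurs exactly where $N\bar u\ne\partial_\nu\bar\varphi$, so this formula shows that $v\in C_{\bar u}\setminus\{0\}$. In all four cases $v(v-\xi)=0$. By (5.4), $J''(\bar u)v^2=0$, which contradicts (2.9). □

*Proof of Theorem 5.1.* Put $u_h=\bar u_h\circ g_h^{-1}\in\mathcal U$. The embedding $H^{1/2}(\Gamma)\subset L^2(\Gamma)$ is compact. So the weak convergence provides $h_0>0$ such that, for $h<h_0$, the controls $u_h$ are bounded in $H^{1/2}(\Gamma)$ and $\|u_h-\bar u\|_{L^2(\Gamma)}\le\rho$.

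For these $h$ we use Lemma 5.2, then (3.6) and (3.2), and then Theorem 4.2 with $u=\tilde u=u_h$:

$$
\|u_h-\bar u\|_{L^2(\Gamma)}\le\kappa\|u_h-\Phi(u_h)\|_{L^2(\Gamma)}\le C\|\partial_{\nu_h}\bar\varphi_h-(\partial_\nu\varphi_{u_h})\circ g_h\|_{L^2(\Gamma_h)}\le Ch .
$$

For $h\ge h_0$ the bound $\|u_h-\bar u\|_{L^2(\Gamma)}\le Ch$ holds because $|u_h-\bar u|\le\beta-\alpha$. A second application of Theorem 4.2, with $u=\bar u$ and $\tilde u=u_h$, bounds the other two terms of (5.1). □
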